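# On the Solvability of Linearly Coupled Systems of Convex Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we classify the systems $0\in\sum_jM_{ij}x_j+\partial\varphi_i(x_i)$, in which a fixed real block matrix $M$ couples arbitrary closed convex functions with domains in the unit ball of a Hilbert space. Call $M$ admissible if each irreducible component, after a reweighting of the equations, describes either a monotone inclusion or a min-max problem that is concave in its maximizing variables, if it has any. For admissible $M$, a resolvent method finds an $\varepsilon$-solution in $O(\varepsilon^{-4}\log(1/\varepsilon))$ steps in every Hilbert space. For every other $M$, there is a fixed accuracy at which the system can fail to have approximate solutions in infinite dimension. At that accuracy every randomized resolvent method needs, in the worst case, $e^{cn}$ steps in $\mathbb R^n$. Exact solutions exist for all data in infinite dimension if and only if all components are of the monotone kind. As an application, we find the exact existence range $\rho\mu_1+\eta\mu_2\le4$ for the two-step system of variational inequalities with $\mu_i$-Lipschitz convex gradients on bounded convex sets in infinite dimension.

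**Keywords:** Systems of variational inclusions, subdifferentials, resolvent methods, approximate solutions, oracle complexity, Hilbert spaces.

## 1. Introduction

Systems of variational inequalities and inclusions have been studied by Verma [20], by Ceng, Wang and Yao [10], and by many later authors. Noor, Noor and Al-Said [16] considered a system with five operators, which contains systems of mixed variational inequalities. They proved convergence of a resolvent method under smallness conditions, and left the existence of a unique solution as an open problem. Results in this area usually treat one system at a time and give sufficient conditions. The question behind them is which ways of coupling convex problems produce a system that can always be solved.

Two mechanisms are known. A system may be a single monotone inclusion in a product space, possibly after its equations are weighted; see [1, 17]. It may also express stationarity for a nonconvex minimization problem, as in weighted potential games [14] and nonconvex–concave min-max problems [13]. The second mechanism depends on the operators being subdifferentials, and it is fragile. Baillon, Combettes and Cominetti [2] showed that cycles of three or more projections have no variational characterization.

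On the negative side, a Lipschitz self-map of an infinite-dimensional ball may have no approximate fixed point [6], and finding fixed points in $\mathbb R^n$ takes exponentially many queries [12, 18]. Bernasconi, Castiglioni, Celli and Hollender [8], building on [7, 11], proved a lower bound $2^{n^{\Omega(1)}}$ for min-max stationarity at accuracy polynomially small in $n$. These results allow general maps or objectives. They do not say what happens when the coupling is prescribed and only the convex functions may vary.

In this paper, we prove that for couplings given by a finite matrix there is no third mechanism. If neither of the two applies to some component, then approximate solutions may fail to exist in infinite dimension, and they are exponentially hard to find in finite dimension. The main step shows that every such system contains one particular $2\times2$ system. The positive parts of our theorem use standard arguments. The converse, and hence the classification, is to our knowledge new.

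## 2. Preliminaries

Let $H$ be a real Hilbert space. Fix positive integers $k_1,\dots,k_m$ and a block matrix $M=(M_{ij})$ with $M_{ij}\in\mathbb R^{k_i\times k_j}$. Real matrices act on tuples of vectors by linear combination, so $M_{ij}$ maps $H^{k_j}$ to $H^{k_i}$. By *data* we mean proper, convex, lower semicontinuous functions $\varphi_i$ on $H^{k_i}$ whose domains lie in the closed unit ball. We write $\iota_C$ for the indicator function of a set $C$.

We study the problem of finding $x=(x_1,\dots,x_m)$ with
$$0\in(Mx)_i+\partial\varphi_i(x_i),\qquad i=1,\dots,m.\tag{1}$$
For $\varepsilon\ge0$, we call $x$ an *$\varepsilon$-solution* if, for every $i$, we have $x_i\in\operatorname{dom}\varphi_i$ and
$$\langle(Mx)_i,u-x_i\rangle+\varphi_i(u)-\varphi_i(x_i)\ge-\varepsilon\qquad\forall u\in H^{k_i}.\tag{2}$$
The $0$-solutions are the solutions of (1).

Constant terms in (1) can be absorbed into the $\varphi_i$. Bounded domains can be brought into the unit ball by passing to $R^{-2}\varphi_i(R\,\cdot)$. A block row of $M$ and the corresponding $\varphi_i$ can be multiplied by the same positive number. The last two operations change $\varepsilon$ by a constant factor only.

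The following special cases will be used.

**I.** Let $K$ be a closed convex set and $\rho,\eta>0$. System (8) of [16] with $g=h=I$ asks for $x,y\in K$ such that
$$\langle\rho T_1y+x-y,u-x\rangle\ge0,\qquad\langle\eta T_2x+y-x,u-y\rangle\ge0\qquad\forall u\in K.\tag{3}$$
By Moreau [15], the nonexpansive gradients of convex functions are exactly the maps $(I+\partial\varphi)^{-1}$. If $T_i=\mu_i(I+\partial\varphi_{i+2})^{-1}$, then (3) has the form (1) with $\varphi_1=\varphi_2=\iota_K$ and
$$M=\begin{pmatrix}1&-1&\rho\mu_1&0\\-1&1&0&\eta\mu_2\\0&-1&1&0\\-1&0&0&1\end{pmatrix}.\tag{4}$$

**II.** If $(Mx)_i=x_i-\lambda x_{i-1}$, with indices modulo $m$, then (1) is the cyclic system
$$x_i=(I+\partial\varphi_i)^{-1}(\lambda x_{i-1}),\qquad i=1,\dots,m.\tag{5}$$
For $\lambda=1$ and indicator functions, its solutions are the cycles studied in [2].

**III.** For $\alpha\ge0$, put
$$A_\alpha=\begin{pmatrix}-\alpha&1\\-1&-\alpha\end{pmatrix}.\tag{6}$$
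With two scalar blocks, it describes the stationary points of a bilinearly coupled min-max problem. It can also be read as a single block of order two.

## 3. Iterative algorithms

In this section, we define the two classes of solvable systems and give one algorithm for both.

**Definition 3.1.** The resolvent of $\varphi$ is the nonexpansive map $J_\varphi=(I+\partial\varphi)^{-1}$. A *resolvent method* knows $M$ and $H$. At each step it chooses $i$, $\rho>0$ and $y$, and receives $J_{\rho\varphi_i}(y)$ and the value of $\varphi_i$ there. Its choices and its output are arbitrary measurable functions of a random seed and the previous answers.

**Definition 3.2.** Draw an arrow $i\to j$ when $M_{ij}\ne0$. The *components* of $M$ are the principal submatrices belonging to the strongly connected components of this graph. A matrix with one component is *irreducible*. A *weight* is a matrix $D=\operatorname{diag}(d_iI)$ with one number $d_i>0$ for each block.

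**Definition 3.3.** An irreducible matrix $M$ is

* of *monotone type* if $DM+M^TD$ is positive semidefinite for some weight $D$;
* *symmetrizable* if there are nonzero real numbers $c_i$ with $c_iM_{ij}=c_jM_{ji}^T$ for all $i,j$;
* of *variational type* if such $c_i$ can be chosen so that $(|c_i|M_{ij})_{c_i<0,\,c_j<0}$ is positive semidefinite or empty.

A matrix is *admissible* if each of its components is of monotone or variational type.

Let $M$ be irreducible and admissible. In the monotone case, take $D$ from the definition and put $I_+=\emptyset$. Otherwise put $d_i=|c_i|$ and $I_+=\{i:c_i>0\}$. Write $x=x_++x_-$, where $x_+$ retains the blocks in $I_+$. For $0<\sigma\le1$, set
$$Q=DM,\quad\Phi(x)=\sum_id_i\varphi_i(x_i),\quad\kappa=\|Q\|+1,\quad Q_\sigma x=Qx+\kappa x_++\sigma x_-,\quad\rho=\frac{\sigma}{4\kappa^2}.$$

**Lemma 3.1.** For every $a$, the inclusion $\kappa a_+\in Q_\sigma x+\partial\Phi(x)$ has a unique solution $X(a)$. It is the fixed point of
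$$R_a(x)=J_{\rho\Phi}[x-\rho(Q_\sigma x-\kappa a_+)],$$
which is a contraction with constant $(1-\sigma^2/(4\kappa^2))^{1/2}$.

**Proof.** In the variational case, $Q_{-+}=-Q_{+-}^T$ and $Q_{--}$ is positive semidefinite. So in both cases $\langle Qx,x\rangle\ge-\|Q\|\|x_+\|^2$. Thus $Q_\sigma$ is $\sigma$-strongly monotone, and its norm is at most $2\kappa$. Hence $\|I-\rho Q_\sigma\|^2\le1-2\rho\sigma+4\rho^2\kappa^2=1-\sigma^2/(4\kappa^2)$. The fixed point equation is a restatement of the inclusion. □

One evaluation of $R_a$ costs $m$ resolvent evaluations. The next method is an inexact proximal point scheme of a kind familiar in min-max optimization; compare [13].

**Algorithm 3.1.** Put $x^0=0$. For $0\le s<\lceil\sigma^{-2}\rceil$, obtain $x^{s+1}$ from $x^s$ by applying $R_{x^s}$ exactly
$$1+\lceil8\kappa^2\sigma^{-2}\log(2\sqrt m/\sigma^2)\rceil$$
times. Return an iterate $x^{s+1}$ for which $\|x^{s+1}_+-x^s_+\|$ is smallest.

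**Algorithm 3.2.** For a general admissible $M$, order the components so that the equations of each involve only its own variables and those of earlier components. Apply Algorithm 3.1 to them in this order, treating the variables already computed as constant terms.

## 4. Main Result

**Theorem 4.1.** Let $M$ be a real block matrix.

**(a)** If all components of $M$ are of monotone type, then (1) has a solution for every $H$ and all data. Otherwise every infinite-dimensional $H$ carries data for which (1) has no solution.

**(b)** If $M$ is admissible, then for every $H$, all data and $0<\varepsilon\le1/2$, Algorithm 3.2 with suitable $\sigma$ finds an $\varepsilon$-solution using at most $C\varepsilon^{-4}\log(1/\varepsilon)$ resolvent evaluations. Here $C$ depends only on $M$.

**(c)** If $M$ is not admissible, there are $\varepsilon_0,c,n_0>0$, depending only on $M$, with the following properties.

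1. Every infinite-dimensional $H$ carries data, bounded on their domains, for which (1) has no $\varepsilon_0$-solution.
2. Let $H=\mathbb R^n$ with $n\ge n_0$. For every resolvent method making at most $e^{cn}$ evaluations, there are data on which it returns an $\varepsilon_0$-solution with probability less than $1/2$.

In finite dimension a solution always exists, by Brouwer's theorem applied to $x\mapsto(J_{\varphi_i}(x_i-(Mx)_i))_i$. Thus (c2) concerns the cost of finding it.

**Proof of (b).** It suffices to treat an irreducible matrix. All iterates and all points $X(a)$ have norm at most $\sqrt m$. By Lemma 3.1, the last two inner iterates $y$ and $x^{s+1}=R_{x^s}(y)$ are within $\sigma^2$ of $X(x^s)$. The definition of the resolvent shows that
$$e=\rho^{-1}(y-x^{s+1})+Q_\sigma(x^{s+1}-y)-\kappa(x^{s+1}_+-x^s_+)-\sigma x^{s+1}_-$$
belongs to $Qx^{s+1}+\partial\Phi(x^{s+1})$. Moreover,
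$$\|e\|\le C\sigma+\kappa\|x^{s+1}_+-x^s_+\|.\tag{7}$$
In the monotone case the last term vanishes. In the variational case, put
$$\mathcal L(u,v)=\tfrac12\langle Q_{++}u,u\rangle+\langle Q_{+-}v,u\rangle-\tfrac12\langle(Q_{--}+\sigma I)v,v\rangle+\Phi_+(u)-\Phi_-(v),$$
where $\Phi_\pm$ are the two parts of $\Phi$. The point $X(a)$ is a saddle point of the convex–concave function $\mathcal L(u,v)+\frac\kappa2\|u-a_+\|^2$. Hence $X(a)_+$ minimizes $\sup_v\mathcal L(u,v)+\frac\kappa2\|u-a_+\|^2$. Denote the minimum by $V(a)$. Then
$$V(a')\le V(a)-\tfrac\kappa2\|X(a)_+-a_+\|^2+\tfrac\kappa2\|X(a)_+-a'_+\|^2.$$
In particular, $V$ varies by at most $2\kappa m$ over the iterates. Summing over the $S=\lceil\sigma^{-2}\rceil$ outer steps gives
$$\sum_s\|X(x^s)_+-x^s_+\|^2\le4m+S\sigma^4.$$
By (7), the returned point has $\|e\|\le C\sigma$. It therefore satisfies (2) with error at most $2\|e\|/d_i$. Take $\sigma$ to be a small multiple of $\varepsilon$. □

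For the negative statements, we first describe how one system can contain another.

**Definition 4.1.** A block matrix $L$ is *stable* if $DL+L^TD$ is positive definite for some weight $D$.

Let $\Pi$ and $J$ be disjoint sets of indices, let $l\ge1$, and put $\hat M_{ij}=M_{ij}\otimes I_l$. Choose symmetric positive semidefinite matrices $S_j$, $j\in J$, such that $L=\hat M_{JJ}+\operatorname{diag}(S_j)$ is stable. We call
$$W=\hat M_{\Pi\Pi}-\hat M_{\Pi J}L^{-1}\hat M_{J\Pi}$$
a *Schur complement on $\Pi$*. The set $J$ may be empty.

A *reduct* of $M$ is a finite sum $A=\sum_\nu E_\nu^TW_\nu E_\nu$, where the $W_\nu$ are Schur complements on one set $\Pi$. The matrices $E_\nu=\operatorname{diag}(E_{\nu p})_{p\in\Pi}$ have rectangular blocks, and the number of columns of $E_{\nu p}$ does not depend on $\nu$.

**Lemma 4.1.** Let $A$ be a reduct of $M$ with invertible diagonal blocks, and let $R>0$. There are $l$, $C$ and injective matrices $E_p$, $p\in\Pi$, with the following property. For every Hilbert space $H'$ there are convex functions $\varphi_j$, $j\notin\Pi$, over $H=(H')^l$, which are bounded on their closed, uniformly bounded domains. Let $\psi_p$ be any proper closed convex functions over $H'$ with domains in the ball of radius $R$. Define $\varphi_p(E_p\zeta)=\psi_p(\zeta)$, and $\varphi_p=+\infty$ off the range of $E_p$. If $x$ is an $\varepsilon$-solution for $(M,\varphi)$ with $0\le\varepsilon\le1$, then $x_p=E_p\zeta_p$, where $\zeta$ is a $C\sqrt\varepsilon$-solution for $(A,\psi)$.

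**Proof.** Let $l=\sum_\nu l_\nu$, and split each $x_i$ into parts $x_i^\nu$. The matrix $M$ acts on the $\nu$-th parts as $M\otimes I_{l_\nu}$. Put $E_p\zeta=(E_{\nu p}\zeta)_\nu$. This map is injective, since $E_p\zeta=0$ implies $A_{pp}\zeta=0$.

For $j\notin\Pi$, let $\varphi_j(x_j)=\sum_\nu\varphi_j^\nu(x_j^\nu)$. If $j\notin J_\nu$, take $\varphi^\nu_j=\iota_{\{0\}}$. If $j\in J_\nu$, take $\varphi_j^\nu(u)=\frac12\langle S_j^\nu u,u\rangle$ on the closed ball of radius $R'$, and $+\infty$ outside it.

Fix $\nu$ and omit it from the notation. Put $\bar x_J=-L^{-1}\hat M_{J\Pi}x_\Pi$. We choose $R'$ so large that always $\|\bar x_J\|\le R'$. With $e=x_J-\bar x_J$, we have $(\hat Mx)_j+S_jx_j=(Le)_j$. Testing (2) with $x_j-se_j$, $0<s\le1$, gives
$$\langle(Le)_j,e_j\rangle\le\tfrac s2\|S_j\|\|e_j\|^2+\varepsilon/s.$$
Sum these inequalities with the weights that make $L$ stable, and fix $s$ small. This gives $\|e\|\le C\sqrt\varepsilon$. Consequently $E_p^T(Mx)_p=(A\zeta)_p+O(\sqrt\varepsilon)$. Inequality (2) for $p\in\Pi$ now gives the assertion. □

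The next lemma uses the theorem of the alternative of Barker, Berman and Plemmons [4], whose proof we include.

**Lemma 4.2.** (i) If $M$ is irreducible and not of monotone type, then $M+tI$ is not stable for some $t>0$.

(ii) Let $\mathcal I$ be a set of indices such that $M_{\mathcal I\mathcal I}+tI$ is not stable for some $t>0$. Then there are $p\in\mathcal I$, a Schur complement $W$ on $\{p\}$ with $J\subset\mathcal I$, and a vector $e$ with $e^TWe=-1$.

**Proof.** (i) Suppose that $M+tI$ is stable for all $t>0$. Normalize the weights and pass to a limit as $t\to0$. We obtain numbers $d_i\ge0$, not all zero, for which $DM+M^TD$ is positive semidefinite. If $d_j=0$, then the $j$-th diagonal block of this matrix vanishes, and hence so does its $j$-th block column. Thus $d_iM_{ij}=0$ for all $i$. No arrow leads from $\{i:d_i>0\}$ to its complement, so irreducibility makes every $d_i$ positive. This is a contradiction.

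(ii) Shrink $\mathcal I$ until it is minimal with the stated property, and discard all other indices. Choose $t>0$ such that $M'=M+2tI$ is not stable. Consider the compact convex set
$$\{(\operatorname{tr}(M'Z)_{ii})_{i\in\mathcal I}:\ Z\text{ symmetric positive semidefinite},\ \operatorname{tr}Z=1\}.$$
It meets the nonpositive orthant. Otherwise strict separation would give $d_i\ge0$ with $DM'+M'^TD$ positive definite, and a small perturbation would make $D$ a weight. Factoring a suitable $Z$, we obtain $l$ and vectors $x_i\in\mathbb R^{k_il}$, not all zero, with
$$\langle x_i,(\hat Mx)_i\rangle\le-2t\|x_i\|^2,\qquad i\in\mathcal I.$$
These inequalities show that the restriction of $M'$ to $\{i:x_i\ne0\}$ is not stable. By minimality, every $x_i$ is nonzero.

Choose $p\in\mathcal I$ and put $J=\mathcal I\setminus\{p\}$. For $j\in J$, the vector $u_j=-(\hat Mx)_j-tx_j$ satisfies $\langle u_j,x_j\rangle>0$. Set
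$$S_j=tI+u_ju_j^T/\langle u_j,x_j\rangle.$$
By minimality $M_{JJ}+tI$ is stable, and therefore so is $L$. Since $S_jx_j=-(\hat Mx)_j$, we have $Wx_p=(\hat Mx)_p$. Hence $\langle Wx_p,x_p\rangle<0$. □

**Lemma 4.3.** Let $M$ be irreducible.

(i) If $p\ne q$, then some Schur complement on $\{p,q\}$ has $W_{pq}\ne0$.

(ii) If all Schur complements on $\{p\}$ are symmetric, then $M$ is symmetrizable.

**Proof.** Let $J$ be the complement of $\Pi$. Take $S_j=(sZ_j)^{-1}$, where the $Z_j$ are symmetric positive definite and $s>0$ is small. Then $L$ is stable. With $Z=\operatorname{diag}(Z_j)$,
$$W=\hat M_{\Pi\Pi}+\sum_{a\ge1}(-s)^aW_a(Z),\qquad W_a(Z)=\hat M_{\Pi J}(Z\hat M_{JJ})^{a-1}Z\hat M_{J\Pi}.$$
A linear identity satisfied by all these $W$ is satisfied by $\hat M_{\Pi\Pi}$ and by each $W_a(Z)$. As $W_a$ is a polynomial, the identity persists for arbitrary symmetric $Z_j$.

Consider indices $i_0,\dots,i_l$, with $l\ge2$, whose ends lie in $\Pi$ and whose other terms lie in $J$. Repetitions are allowed. Let $e_1,\dots,e_l$ be the standard basis of $\mathbb R^l$. For arbitrary square matrices $X_a$ of order $k_{i_a}$, put
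$$Z_j=\sum_{0<a<l,\ i_a=j}\big(X_a\otimes e_ae_{a+1}^T+X_a^T\otimes e_{a+1}e_a^T\big).$$
The matrix $\hat M$ preserves the index in $\mathbb R^l$, and $Z$ changes it by one. Since $W_{l-1}(Z)$ has $l-1$ factors $Z$, the $(1,l)$ entry of its $(i_0,i_l)$ block is
$$M_{i_0i_1}X_1M_{i_1i_2}\cdots X_{l-1}M_{i_{l-1}i_l}.\tag{8}$$
Likewise, the $(l,1)$ entry of its $(i_l,i_0)$ block is $M_{i_li_{l-1}}X_{l-1}^T\cdots X_1^TM_{i_1i_0}$.

(i) If $M_{pq}\ne0$, take $J=\emptyset$. Otherwise follow a shortest path from $p$ to $q$. Suitable matrices $X_a$ of rank one make (8) nonzero, so the identity $W_{pq}=0$ cannot hold for all Schur complements.

(ii) Compare the two entries above, with arbitrary $X_a$ of rank one. We obtain
$$\bigotimes_{a=1}^lM_{i_{a-1}i_a}=\bigotimes_{a=1}^lM_{i_ai_{a-1}}^T\tag{9}$$
for walks from $p$ to $p$ with no intermediate visit to $p$. For $l=1$ this is the symmetry of $M_{pp}$. By concatenation, (9) holds for all closed walks at $p$.

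Every arrow $i\to j$, including a loop, lies on a closed walk of arrows through $p$. Equal nonzero elementary tensors have proportional factors. Hence $M_{ji}^T=\lambda_{ij}M_{ij}$ with $\lambda_{ij}\ne0$, and the product of the $\lambda_{ij}$ along every such walk is one. In particular, $M_{ij}$ and $M_{ji}$ vanish together.

Define $1/c_j$ to be the product of the $\lambda$'s along a walk from $p$ to $j$. Appending a fixed return walk shows that this does not depend on the choice. Then $c_j=c_i/\lambda_{ij}$ for every arrow, and so $c_iM_{ij}=c_jM_{ji}^T$. □

We can now identify the obstruction common to all non-admissible systems.

**Theorem 4.2.** If $M$ is not admissible, there is a weight $D$ such that, for all large $\alpha$, the matrix $A_\alpha$ is a reduct of $DM$, either as one block or as two.

**Proof.** A reduct of a component is a reduct of $M$. We may therefore assume that $M$ is irreducible and of neither type.

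Suppose that $M$ is not symmetrizable. Take $p,W,e$ from Lemma 4.2. By Lemma 4.3, some Schur complement $W'$ on $\{p\}$ is not symmetric. Choose $E$ with two columns so that $E^TW'E=\Sigma+A_0$ with $\Sigma$ symmetric. For large $\alpha$, write $\alpha I+\Sigma=z_1z_1^T+z_2z_2^T$. Since $(ez_a^T)^TW(ez_a^T)=-z_az_a^T$, the sum of these three reducts is $A_\alpha$, as one block.

Suppose that $M$ is symmetrizable. After weighting the rows, we may assume $c_i=\pm1$. Neither $c$ nor $-c$ exhibits $M$ as being of variational type. So each of the symmetric principal submatrices on $\{c_i=1\}$ and $\{c_i=-1\}$ has a negative eigenvalue. Both satisfy the hypothesis of Lemma 4.2(ii), which provides indices $p,q$ with $c_p=1$ and $c_q=-1$.

The Schur complement obtained for $p$ does not involve $q$. It is thus the $(p,p)$ block of a Schur complement on $\{p,q\}$. Taking the $q$-th block of $E$ to be zero shows that $\operatorname{diag}(-1,0)$ is a reduct on $\{p,q\}$. In the same way, so is $\operatorname{diag}(0,-1)$.

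By Lemma 4.3, some Schur complement $W'$ on $\{p,q\}$ has $W'_{pq}\ne0$. The matrix $\operatorname{diag}(I,-I)W'$ is an ordinary Schur complement of a symmetric matrix, so $W'_{qp}=-W'^T_{pq}$. Choose vectors $e',e''$ with $e'^TW'_{pq}e''=1$. Then $E=\operatorname{diag}(e',e'')$ gives a $2\times2$ reduct with off-diagonal entries $1$ and $-1$. Adding positive multiples of the two diagonal reducts gives $A_\alpha$. □

It remains to construct hard data for $A_\alpha$. A *chain* of length $N\in\{1,2,\dots,\infty\}$ in a Hilbert space $H_0$ is a sequence of unit vectors $v_0,v_1,\dots$, ending at $v_N$ when $N$ is finite, such that
$$\langle v_0,v_k\rangle=0\quad(k\ge1),\qquad|\langle v_j,v_k\rangle|\le1/10\quad(j\ne k).$$
A point $z$ is *terminal* if $N<\infty$ and $\langle z,v_N\rangle\ge1/4$. Let $B$ be the closed ball of radius $3$ in $H_0$. For $z\in B$, put
$$\operatorname{gap}(w,z)=\sup_{u\in B}\langle w,u-z\rangle=3\|w\|-\langle w,z\rangle.$$
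This function is $6$-Lipschitz in $w$, and it is at least $\|w\|$ when $\|z\|\le2$.

In the next two lemmas all constants are absolute, that is, independent of $H_0$ and the chain. We call a $C^\infty$ map *uniformly smooth* if its derivatives of each positive order are bounded on bounded sets by such constants. The first lemma follows the path constructions of [12, 19].

**Lemma 4.4.** There are constants $c,r\in(0,1)$ with the following property. Every chain determines uniformly smooth functions $U,\chi$ on $H_0$, and a uniformly smooth function $\theta$ on an open set containing the support of $\chi$. Each non-terminal $z\in B$ satisfies one of the conditions

* **(A)** $\operatorname{gap}(\nabla U(z),z)\ge c$;
* **(B)** $\|z\|\le2$, $\chi=1$ near $z$, $\|\nabla\theta(z)\|\ge c$ and $\langle\nabla U(z),\nabla\theta(z)\rangle\ge0$.

Moreover, let $2\le j\le N$, and let $z\in H_0$ satisfy $\langle z,v_k\rangle\le1/10$ for all $k\ge j-1$. Then, within distance $2r$ of $z$, these functions coincide with those of the chain $v_0,\dots,v_j$.

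**Proof.** *The curve.* Let $\gamma_0$ be the polygonal curve with $\gamma_0(k)=v_k$. Extend it by $(1-t)v_0$ for $t\le0$ and, if $N<\infty$, by $(1+t-N)v_N$ for $t\ge N$. Let $\gamma$ be its convolution with a fixed even nonnegative mollifier supported in $[-1/4,1/4]$. The derivatives of $\gamma$ are bounded, and $\langle\gamma',v_0\rangle\le0$. Each $\gamma(t)$ is a nonnegative combination of at most three $v_k$, with coefficient sum at least one.

For $s<t$, integration of $\gamma'$ gives
$$\gamma(t)-\gamma(s)=-a_{-1}v_0+\sum_{0\le j<N}a_j(v_{j+1}-v_j)+a_Nv_N=\sum_kb_kv_k,$$
where the term with $a_N$ is absent if $N=\infty$. Here $a_j\ge0$ and $\max_ja_j\ge\frac13\min(1,t-s)$, and at most six $b_k$ are nonzero. We have $b_0+\dots+b_j=-a_{-1}-a_j$ for $j<N$, and $b_N=a_{N-1}+a_N$. Hence $\max_ja_j\le\sum_k|b_k|$. The Gram matrix of six vectors of a chain has all eigenvalues at least $1/2$. Therefore
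$$\|\gamma(t)-\gamma(s)\|\ge\tfrac1{11}\min(1,|t-s|),\qquad\|\gamma'\|\ge\tfrac1{11}.\tag{10}$$

*The tube.* Let $d(z)$ be the distance from $z$ to the curve, and let $r\le1/200$ be small. Suppose $d(z)<5r$. By (10), the parameters $t$ with $\|z-\gamma(t)\|<5r$ lie in an interval of length $110r$. On that interval the second derivative of $\frac12\|z-\gamma(t)\|^2$ is at least $1/242$. So there is a unique nearest point $\gamma(t(z))$. Put $\nu=z-\gamma(t(z))$. Then $\nu\perp\gamma'$, and the implicit function theorem gives
$$\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle\nu,\gamma''\rangle},\qquad\nabla d=\frac\nu d\quad(d>0).$$
These formulas show that $t$ and $d$ are uniformly smooth on $\{r/2<d<5r\}$, and that $\|\nabla t\|$ is bounded below.

*The functions.* Fix a smooth nonincreasing $\xi$ with $\xi=1$ on $[0,r]$, $\xi=0$ on $[3r,\infty)$, $\xi(2r)=1/2$ and $\xi'(2r)<0$. Write $z=z_0v_0+z^\perp$ with $z^\perp\perp v_0$, and define
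$$U(z)=z_0+\xi(d)(7-2z_0),\qquad\text{so that}\qquad\nabla U=(1-2\xi)v_0+\xi'\,(7-2z_0)\frac\nu d.\tag{11}$$
The last term is zero unless $r<d<3r$, and $7-2z_0\ge1$ on $B$.

Choose $r'\in(0,r)$ so that $|\xi'|-|1-2\xi|$ has a positive lower bound on $[2r-r',2r+r']$. Let $\chi=\chi_0(d)$, where $\chi_0$ is smooth, has compact support in $(r/2,2r)\cup(2r,4r)$, and equals one near $[r,2r-r']\cup[2r+r',3r]$. Put $\theta=t$ where $r/2<d<2r$, and $\theta=-t$ where $2r<d<4r$.

*The case $\|z\|\le2$.* If $d\le r$, $d\ge3r$ or $|d-2r|\le r'$, then $\|\nabla U\|$ is bounded below and (A) holds. Otherwise $\chi=1$ near $z$. The number $\langle\nabla U,\gamma'\rangle=(1-2\xi)\langle v_0,\gamma'\rangle$ is nonnegative for $d<2r$ and nonpositive for $d>2r$. Thus (B) holds.

*The case $2<\|z\|\le3$.* For $-1/4\le t\le N-1/4$ we have $\|\gamma(t)\|\le3/2$. For $t\ge N-1/4$ we have $\langle\gamma(t),v_N\rangle\ge9/20$. So if $z$ is not terminal and $d<5r$, then $t(z)<-1/4$, whence $\nu=z^\perp$ and $z_0>0$. Whatever the value of $d$, it follows that
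$$\nabla U=(1-2\xi)v_0-\beta z^\perp\ \text{ with }\beta\ge0,\qquad\|\nabla U\|^2\ge(1-2\xi)^2+\xi'^2.$$
The last expression has a positive lower bound. If $\|z^\perp\|>r$, then $\langle\nabla U,z\rangle\le\|\nabla U\|\sqrt{9-r^2}$. If $\|z^\perp\|\le r$, then $\nabla U=-v_0$ when $z_0>0$ and $\nabla U=v_0$ when $z_0<0$, so $\langle\nabla U,z\rangle\le0$. In both cases (A) holds.

*Locality.* The curves of the two chains agree for $t\le j-1/4$. A later point $w$ of either curve is a nonnegative combination of at most three $v_k$ with $k\ge j-1$. Its coefficient sum lies between $1$ and $\sqrt6\|w\|$. Hence
$$\|z-w\|\ge\|w\|-\frac{\langle z,w\rangle}{\|w\|}\ge\frac1{\sqrt6}-\frac{\sqrt6}{10}>7r.$$
These parts of the curves therefore have no influence within distance $2r$ of $z$. □

Condition (B) implies
$$\operatorname{gap}(\nabla U(z)+\beta\nabla\theta(z),z)\ge\beta c\qquad\forall\beta>0.\tag{12}$$
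So a persistent force in the direction $\nabla\theta$ removes the remaining non-terminal stationary points. A bounded potential cannot supply such a force along an arbitrarily long chain, but a min-max problem can. We use the device of Bernasconi and Castiglioni [7], see also [8], which combines copies of a bilinear term from [11] with quadratic terms of varying sign. Here their coefficients depend periodically on $\theta$.

For an integer $\tau$, write $x=(x_1,\dots,x_\tau)\in B^\tau$ and $y=(y_0,\dots,y_\tau)\in B^{\tau+1}$. We call $(x,y)$ *$\delta$-stationary* for a function $F$ if
$$\langle\nabla_xF,u-x\rangle\ge-\delta\quad\forall u\in B^\tau,\qquad\langle\nabla_yF,u-y\rangle\le\delta\quad\forall u\in B^{\tau+1}.$$

**Lemma 4.5.** There are constants $\tau$ and $\delta_0>0$ such that every chain determines a uniformly smooth function $F$ on $H_0^{2\tau+1}$ with the following property. At each $\delta_0$-stationary point, one of $y_0,x_1,\dots,x_\tau$ is terminal. The value $F(x,y)$ depends on the chain only through $U,\chi,\theta$ near these $\tau+1$ points.

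**Proof.** Put $G=\nabla U+\beta_0\chi\nabla\theta$ with a small constant $\beta_0>0$. By (A) and (12), there is $c_1>0$ with $\operatorname{gap}(G(z),z)\ge c_1$ for every non-terminal $z\in B$. Let $L\ge1$ bound $\|G\|$ and $\|DG\|$ on $B$. Put $\omega=(c_1/(26L))^2$, and fix an integer $\tau>5$ with $144/(\tau-5)\le\omega/8$.

Choose smooth $\tau$-periodic functions $a$ and $b$ as follows.

| Interval | $a$ | $b$ |
|---|---|---|
| $[0,1]$ | increases from $0$ to $1$ | equals $-L$ |
| $[1,4]$ | equals $1$ | increases to $L$, with $b'\ge L/2$ on $[2,3]$ |
| $[4,5]$ | decreases to $0$ | equals $L$ |
| $[5,\tau]$ | equals $0$ | decreases strictly to $-L$, with $b'\ge-4L/(\tau-5)$ |

With $w_j=y_j-x_j$ and $\pi_j=\langle G(x_j),w_j\rangle$, define
$$h(s,x,y)=\sum_{j=1}^\tau\big[a(s+j)\pi_j+b(s+j)\|w_j\|^2\big].$$
We claim that, for a sufficiently small constant $\delta>0$,
$$\partial_sh(s,x,y)\ge L\omega/4\tag{13}$$
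whenever $(x,y)$ is $\delta$-stationary for $h(s,\cdot,\cdot)$ and no $x_j$ is terminal.

Fix $j$ and omit the argument $s+j$. Moving $y_j$ towards $x_j$, and $x_j$ towards $y_j$, gives
$$-\delta\le a\pi_j+2b\|w_j\|^2\le\delta+aL\|w_j\|^2.\tag{14}$$
The index $j$ contributes $a'\pi_j+b'\|w_j\|^2$ to $\partial_sh$. We estimate this contribution according to the position of $s+j$ modulo $\tau$.

* On $[0,1]$ it is negative only if $\pi_j<0$. Then the left side of (14) gives $\|w_j\|^2\le\delta$, so it is at least $-C\sqrt\delta$.
* On $[4,5]$ it is negative only if $\pi_j>0$. Then the right side of (14) gives the same bound.
* On $[1,4]$ it is nonnegative. Stationarity in $y_j$ reads $\langle G(x_j)+2bw_j,u-y_j\rangle\le\delta$ for all $u\in B$. Hence $c_1\le\operatorname{gap}(G(x_j),x_j)\le\delta+13L\|w_j\|$. For $\delta\le c_1/2$ this gives $\|w_j\|^2\ge\omega$. Some $s+j$ lies in $[2,3]$, and that index contributes at least $L\omega/2$.
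* On $[5,\tau]$, (14) gives $2|b|\|w_j\|^2\le\delta$. At most one $s+j$ is at distance less than $1/2$ from the zero of $b$ in this interval. Since $\|w_j\|\le6$, that index contributes at least $-144L/(\tau-5)\ge-L\omega/8$. Each of the others contributes at least $-C\delta$.

Adding these estimates proves (13). Now put
$$F(x,y)=U(y_0)+\beta_1\chi(y_0)\,h(\theta(y_0),x,y).$$
Choose the constant $\beta_1>0$ so small that the gradient of the second term in $y_0$ has norm at most $c/12$ on $B^{2\tau+1}$.

Suppose that $(x,y)$ is $\delta_0$-stationary and that none of $y_0,x_1,\dots,x_\tau$ is terminal. If $y_0$ satisfies (A), then $\operatorname{gap}(\nabla_{y_0}F,y_0)\ge c/2$. If $y_0$ satisfies (B) and $\delta_0\le\beta_1\delta$, then (13) applies with $s=\theta(y_0)$. In this case $\nabla_{y_0}F=\nabla U+\beta_1(\partial_sh)\nabla\theta$, and (12) gives a gap of at least $\beta_1L\omega c/4$. Both cases contradict stationarity when $\delta_0$ is small. □

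**Lemma 4.6.** For all large $\alpha$ there is $\varepsilon_1>0$, depending only on $\alpha$, with the following property. Every chain determines convex functions
$$\psi_i=\tfrac\alpha2\|\cdot\|^2+f_i+\iota_{C_i},\qquad i=1,2,\tag{15}$$
on $H'=H_0^{3\tau+2}$, such that every $\varepsilon_1$-solution for $(A_\alpha,\psi)$ has a terminal coordinate lying in $B$. The closed convex sets $C_i$ and the function $f_2$ do not depend on the chain. The radii of the $C_i$ are bounded by an absolute constant. On $C_1\times C_2$, the gradient and Hessian of $f_1(X)+f_2(Y)$ are bounded by an absolute constant $\Gamma$.

**Proof.** Let $B'$ be the closed ball of radius $4$, and let $\Lambda-1$ bound $\|\nabla_yF\|$ on $B^\tau\times(B')^{\tau+1}$. In $H'=H_0^{\tau+1}\times H_0^{\tau+1}\times H_0^\tau$, put
$$C_1=\{X=(y',0,x):y'\in(B')^{\tau+1},\ x\in B^\tau\},\qquad f_1(X)=F(x,y'),$$
$$C_2=\{Y=(\lambda,y,0):\|\lambda\|\le\Lambda,\ y\in B^{\tau+1}\},\qquad f_2(Y)=\langle\lambda,y\rangle.$$
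The functions (15) are convex for $\alpha\ge\Gamma$.

Let $(X,Y)$ be an $\varepsilon$-solution, $\varepsilon\le1$. Test (2) by moving a fraction $\sqrt\varepsilon$ of the way towards an arbitrary point of $C_i$. The first-order terms containing $\alpha$ cancel. With $\delta=C(\alpha)\sqrt\varepsilon$ and $g=\nabla_yF(x,y')$, we obtain
$$\langle\nabla_xF(x,y'),u-x\rangle\ge-\delta,\qquad\langle g+\lambda,u-y'\rangle\ge-\delta,$$
$$\langle y-y',u-\lambda\rangle\ge-\delta,\qquad\langle\lambda,u-y\rangle\ge-\delta.$$
Here $u$ ranges over the domains of $x$, $y'$, $\lambda$ and $y$, respectively. The third inequality, and the second with $u=y$, give
$$\Lambda\|y'-y\|-\delta\le\langle\lambda,y'-y\rangle\le\delta+(\Lambda-1)\|y'-y\|.$$
Hence $\|y'-y\|\le2\delta$. For $\delta\le1/4$, the ball of radius $1/2$ about $y'$ lies in $(B')^{\tau+1}$. The second inequality then gives $\|g+\lambda\|\le2\delta$. By the first and fourth inequalities, $(x,y)$ is $C\delta$-stationary for $F$. Lemma 4.5 completes the proof. □

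**Proof of Theorem 4.1(c).** Fix $\alpha\ge\Gamma/r$ large enough for Theorem 4.2 and Lemma 4.6. Apply Lemma 4.1 to the reduct $A_\alpha$ and the functions (15). If $A_\alpha$ is a single block, use $\psi_1(X)+\psi_2(Y)$. An $\varepsilon$-solution for this function is an $\varepsilon$-solution of the two-block system.

Undo the row weights and rescale to the unit ball. Every chain now gives data for $M$ over $H_0^{l'}$, where $l'$ depends only on $M$. These data extend by $+\infty$ to any larger Hilbert space. There is $\varepsilon_0>0$, depending only on $M$, such that a fixed linear map sends every $\varepsilon_0$-solution to a point with a terminal coordinate in $B$.

An infinite orthonormal chain has no terminal points. This proves (c1).

For (c2), we hide the chain in random directions, as in [9]. Let $H_0=\mathbb R^{n'+1}$ with $n'=\lfloor n/l'\rfloor-1$. Consider a method making $q$ evaluations, and put $N=2q+1$. Fix $v_0$, and draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere of $v_0^\perp$. By the spherical cap estimate [3, Lemma 2.2], if $\|z\|\le4$ and $z$ is independent of $v_k$, then
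$$\mathbb P\{\langle z,v_k\rangle>1/10\}\le e^{-n'/3200}.\tag{16}$$

Only one of the $\varphi_i$ depends on the chain. Evaluating its resolvent amounts to minimizing $\psi(\zeta)+\beta\|E\zeta-w\|^2$, where $\psi$ is $\psi_1$ or $\psi_1+\psi_2$. The number $\beta>0$, the map $E$ and the vector $w$ are determined by $M$ and the query.

Let $\zeta^0$ be the minimizer when the terms $f_i$ are deleted. It depends on the query alone. Strong convexity shows that, for every chain, the true minimizer is within $\Gamma/\alpha\le r$ of $\zeta^0$. Call the coordinates $y'_0,x_1,\dots,x_\tau$ of $\zeta^0$ the *probes* of the query. Suppose that all probes have inner product at most $1/10$ with every $v_k$, $k\ge j-1$. By Lemmas 4.4 and 4.5, the full chain and the chain $v_0,\dots,v_j$ then give the same function $\psi$ within distance $r$ of $\zeta^0$. They therefore give the same answer.

Consider a modified run in which query $s$ is answered using $v_0,\dots,v_{2s}$. Stop this run if these vectors do not form a chain. Its $s$-th query is independent of the $v_k$ with $k\ge2s-1$, and its output is independent of $v_N$. By (16), outside an event of probability at most $CN^2e^{-n'/3200}$, the following statements hold:

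* $v_0,\dots,v_N$ is a chain;
* the probes of query $s$ have inner product at most $1/10$ with all $v_k$, $k\ge2s-1$;
* the image of the output under the linear map above has no terminal coordinate in $B$.

When they hold, induction on $s$ shows that the true run coincides with the modified run. Its output is then not an $\varepsilon_0$-solution. If $q\le e^{n'/7000}$ and $n$ is large, this happens with probability greater than $1/2$. Hence the method fails with probability greater than $1/2$ for some fixed chain. □

**Proof of Theorem 4.1(a).** For a component of monotone type, $Q+\partial\Phi$ is the sum of a continuous monotone linear map and a maximal monotone operator. It is maximal monotone and has bounded domain, so it is surjective [5]. Solving the components in the order of Algorithm 3.2 gives a solution.

If some component is not of monotone type, then $(-1)$ is a reduct of $M$ by Lemma 4.2. On $H'=L^2(0,1)$, take
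$$\psi(x)=\tfrac12\int_0^1(1-t)\big(x(t)^2-x(t)\big)\,dt+\iota_{\{\|x\|\le1\}}(x).$$
The inclusion $0\in-x+\partial\psi(x)$ means that $(\lambda-t)x(t)=(1-t)/2$ for some $\lambda\ge0$, with $\lambda=0$ unless $\|x\|=1$. For $\lambda<1$ this equation has no solution in $L^2$. For $\lambda\ge1$ its solution has norm at most $1/2$. So the inclusion has no solution, and Lemma 4.1 with $\varepsilon=0$ transfers this to (1). This completes the proof of Theorem 4.1. □

In [16], all equations share one function or one convex set. Sharing a set does not restore solvability.

**Corollary 4.1.** Let all $k_i=1$, let $M$ be non-admissible, and let $\dim H=\infty$. There are a nonempty bounded closed convex set $K\subset H$, vectors $b_i$ and $\delta>0$ such that no $x\in K^m$ satisfies
$$\langle(Mx)_i+b_i,u-x_i\rangle\ge-\delta\qquad\forall u\in K,\quad i=1,\dots,m.$$

**Proof.** Write $H=H'\times\mathbb R\times\mathbb R^m$. Take the data of Theorem 4.1(c1) on $H'$, and let $\bar s$ bound them on their domains. For $0<\delta\le1$, put
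$$K=\operatorname{conv}\bigcup_i\{(u,\delta s,e_i):\varphi_i(u)\le s\le\bar s\},\qquad b_i=(0,\delta^{-1},-\delta^{-1}e_i).$$
This is the convex hull of finitely many weakly compact convex sets, so it is closed. It is bounded uniformly in $\delta$.

Suppose that $z=\sum_j\lambda_j(u_j,\delta s_j,e_j)\in K$ satisfies $\langle w+b_i,v-z\rangle\ge-\delta$ for all $v\in K$, where $\|w\|=O(1)$. Taking $v=(u,\delta\varphi_i(u),e_i)$ gives
$$\langle w,v-z\rangle+\varphi_i(u)-\sum_j\lambda_js_j-\delta^{-1}(1-\lambda_i)\ge-\delta.$$
Thus $1-\lambda_i=O(\delta)$. Writing $w'$ for the $H'$-part of $w$, we conclude that
$$z=(u_i,0,e_i)+O(\delta),\qquad\langle w',u-u_i\rangle+\varphi_i(u)-\varphi_i(u_i)\ge-O(\delta)\quad\forall u.\tag{17}$$
Apply this with $z=x_i$ and $w=(Mx)_i$ for each $i$. It produces an $O(\delta)$-solution of (1), which is impossible for small $\delta$. □

For Lipschitz gradients of convex functions, the nonexpansive argument of [10] treats (3) when neither $\rho\mu_1$ nor $\eta\mu_2$ exceeds $2$. The exact condition involves only their sum.

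**Corollary 4.2.** Let $\dim H=\infty$ and $\rho,\eta,\mu_1,\mu_2>0$. System (3) has a solution for every nonempty bounded closed convex $K$ and all $\mu_i$-Lipschitz gradients $T_i$ of convex functions if and only if
$$\rho\mu_1+\eta\mu_2\le4.\tag{18}$$
If (18) fails, there are such data, with $T_1,T_2$ strongly monotone, for which (3) remains unsolvable when $0$ is replaced by some $-\delta<0$.

**Proof.** For increments $\Delta x,\Delta y$, the Baillon–Haddad theorem [5] gives $\langle\Delta T_1,\Delta y\rangle\ge\|\Delta T_1\|^2/\mu_1$. Hence $\langle\Delta T_1,\Delta x\rangle\ge-\frac{\mu_1}4\|\Delta x-\Delta y\|^2$, and similarly for $T_2$. Under (18), the continuous map $(x,y)\mapsto(\rho T_1y+x-y,\ \eta T_2x+y-x)$ is therefore monotone. Its variational inequality on the bounded set $K\times K$ has a solution.

Suppose that (18) fails. The matrix (4) is irreducible. It is not symmetrizable, since $M_{13}\ne0=M_{31}$. The form $\langle DMx,x\rangle$ vanishes at $(1,1,0,0)$. If it were nonnegative, its gradient would vanish there, and $D$ would be a multiple of $\operatorname{diag}(1,1,\rho\mu_1,\eta\mu_2)$. For this weight, the minimum of the form over $x_3,x_4$ is
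$$\big(1-\tfrac14(\rho\mu_1+\eta\mu_2)\big)(x_1-x_2)^2,$$
which is negative for $x_1\ne x_2$. So (4) is not admissible.

Take $\varphi_1,\dots,\varphi_4$ on $H'$ from Theorem 4.1(c1). Construct $K,b_1,b_2$ from $\varphi_1,\varphi_2$ as in Corollary 4.1. For $z$ with $H'$-part $z'$, put
$$T_1z=(\mu_1J_{\varphi_3}z',0,0)+b_1/\rho,\qquad T_2z=(\mu_2J_{\varphi_4}z',0,0)+b_2/\eta.$$
These are $\mu_i$-Lipschitz gradients of convex functions. By (17), a solution of (3) with error $\delta$ gives $u_1,u_2$ such that $(u_1,u_2,J_{\varphi_3}u_2,J_{\varphi_4}u_1)$ is an $O(\delta)$-solution of (1). This is impossible for small $\delta$.

To obtain strong monotonicity, carry out the construction with slightly smaller $\mu_i$, and then add a sufficiently small positive multiple of the identity to each $T_i$. □

**Corollary 4.3.** Let $\dim H=\infty$ and $\lambda>0$. For $m\le2$, the cyclic system (5) has $\varepsilon$-solutions for all data and all $\varepsilon>0$. For $m\ge3$, this holds if and only if $\lambda\le1$.

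**Proof.** For $m\le2$ the matrix is symmetric. For $m\ge3$ it is irreducible and not symmetrizable. It is monotone if $\lambda\le1$. If $\lambda>1$, it has the negative eigenvalue $1-\lambda$, so it is not of monotone type. Apply Theorem 4.1. □

**Remark 4.1.** Admissibility can be checked on $M$ alone. Monotone type is a linear matrix inequality. For an irreducible matrix, the numbers $c_i$ are unique up to a common factor, so variational type requires solving linear equations and making two definiteness tests. For example, a $2\times2$ matrix with scalar blocks is non-admissible exactly when $M_{11}$, $M_{22}$ and $M_{12}M_{21}$ are all negative. The exponent in Theorem 4.1(b) is not claimed to be optimal. We have not treated uniqueness, or the nonlinear operators $g$ and $h$ of [16].

**Conclusion.** We have determined which matrix couplings of convex functions with bounded domains are always solvable in Hilbert space, exactly or approximately. Weighted monotonicity accounts for all exact solvability. Together with min-max problems that are concave on one side, it accounts for all approximate solvability. Every other coupling contains the system (6). As a result, the resolvent complexity of (1) is either polynomial in $1/\varepsilon$ and independent of the dimension, or exponential in the dimension at a fixed accuracy.
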